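# Joint Cross-Validation of the Weight and the Bandwidth in a Combined Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined regression estimator of Fan and Ullah averages a parametric fit and a kernel estimator, with the weight fitted by least squares and the bandwidth given. We ask what happens when least squares chooses the bandwidth as well. We assume smoothness and finite fourth moments, measure error on a compact set, search a polynomial range of bandwidths, and require the leading kernel bias to be nonzero and not proportional to the misspecification. If the parametric model is correct, the root-$n$ rate is lost: the exponent of the selected bandwidth is asymptotically uniform, and the estimator is asymptotically normal at rate $(n/\log\log n)^{1/2}$. If the model is incorrect, the integrated squared error is asymptotically $(1-\rho^2)^{d/(d+4)}$ times that of the kernel estimator at its best bandwidth, where $d$ is the dimension and $\rho$ is the cosine between the bias and the misspecification. For a misspecification shrinking along a fixed direction with $\rho\ne0$, we find the exact threshold above which the joint choice is asymptotically optimal. Finally, we restrict the search to bandwidths at least two thirds of the ordinary cross-validated bandwidth. This restores the root-$n$ rate, and it gives asymptotic optimality whenever the size of the misspecification is of larger order than $n^{-1/2}$.

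*AMS subject classifications:* 62G08, 62G20, 60G70.

*Key words and phrases:* asymptotic distribution; bandwidth selection; combined estimator; cross-validation; iterated logarithm; model misspecification.

## 1. INTRODUCTION

Let $(Y_i,X_i)$, $i=1,\dots,n$, be a random sample from the model

$$Y=\theta(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\qquad X\in R^d. \tag{1.1}$$

Given a fitted parametric regression function $f(\hat\beta,x)$ and a kernel estimate $\hat g_a(x)$ with bandwidth $a$, one can hedge between them by using

$$\hat\theta_{\lambda,a}(x)=\lambda f(\hat\beta,x)+(1-\lambda)\hat g_a(x). \tag{1.2}$$

The idea is due to Olkin and Spiegelman (1987) for densities. Regression versions were studied by Ullah and Vinod (1993), Burman and Chaudhuri (1994), Fan and Ullah (1999), and Mays, Birch, and Starnes (2001). Fan and Ullah fit $\lambda$ by least squares and take a nonrandom bandwidth of order $n^{-1/(d+4)}$. Their estimator has the parametric rate when the parametric model is correct and the kernel rate when it is not.

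In applications the bandwidth must also come from the data. The sum of squares that defines the weight uses leave-one-out kernel estimates, so it is already a cross-validation criterion, and it is natural to minimize it over $\lambda$ and $a$ together. Does the combined estimator keep its two rates when this is done, and is anything gained?

We answer both questions under Assumption A of Section 3. Write $\theta=f(\beta_0,\cdot)+\delta_n\Delta$ with $\Delta$ fixed. Let $\rho$ be the cosine between $\Delta$ and the leading bias of the kernel estimate. That bias is assumed to be nonzero, and $|\rho|<1$.

(i) If the model is correct, the selected bandwidth undersmooths by a random power of $n$ whose exponent is asymptotically uniform. The estimator is asymptotically normal, but only at rate $(n/\log\log n)^{1/2}$.

(ii) If the model is incorrect, the integrated squared error is asymptotically $(1-\rho^2)^{d/(d+4)}$ times that of the kernel estimate at its best bandwidth. For $\rho\neq0$ this also beats choosing the bandwidth first, by ordinary cross-validation, and the weight afterwards.

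(iii) For $\rho\ne0$ the behavior changes discontinuously when $n\rho^2\delta_n^2/\log\log n$ crosses an explicit constant. Above it the joint choice is asymptotically optimal, and below it the bandwidth behaves as in (i).

(iv) The loss in (i) can be removed while the gain in (ii) is kept. It suffices to discard all bandwidths below two thirds of the one that ordinary cross-validation selects.

The optimality theorems for cross-validation of Härdle and Marron (1985) and Li (1987) are the model for our proof of (ii). They need the smallest risk to be large enough compared with $1/n$, and do not describe what happens when it is not. Dæhlen, Hjort, and Hobæk Haff (2026) obtain limit laws for cross-validated finite-dimensional estimators when the limiting risk has a unique minimizer, and discuss the flat case informally. Li (2025) studies joint cross-validation of a bandwidth and a ridge penalty in a specification test, with the penalty bounded away from zero, and finds a random limit for the selector under the null hypothesis. Here the number of effectively independent bandwidths grows with $n$, and this changes the rate of the estimator.

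The iterated logarithm has a familiar source: $a$ is not identified when $\lambda=1$. The same mechanism operates in likelihood ratios for mixtures (Hartigan, 1985; Liu and Shao, 2004) and in adaptive testing (Spokoiny, 1996; Horowitz and Spokoiny, 2001). It is also known that, under mixing conditions, the maximum of a stationary process over a long interval is nearly uniformly located; see Samorodnitsky and Shen (2011). We need in addition the law of the kernel estimate at the maximizing bandwidth, computed from the same data. To our knowledge, (i)–(iv) are new.

Section 2 defines the estimator. Sections 3, 4, and 5 treat correct, incorrect, and approximately correct parametric models. Section 6 studies the restricted search, Section 7 contains some comments, and Section 8 gives the proofs.

## 2. THE JOINTLY TUNED ESTIMATOR

Let

$$\hat g_a(x)=\frac{\sum_jY_jK((x-X_j)/a)}{\sum_jK((x-X_j)/a)},$$

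and let $\hat g_a^{(i)}$ be the same estimate without observation $i$. For a weight function $w$, put

$$CV(\lambda,a)=\sum_{i=1}^nw(X_i)\big[Y_i-\lambda f(\hat\beta,X_i)-(1-\lambda)\hat g^{(i)}_a(X_i)\big]^2. \tag{2.1}$$

Fan and Ullah weight the same squared residuals by the square of a kernel density estimate. We use a fixed $w$, so that sums of squares at different bandwidths are comparable.

Let $(\hat\lambda,\hat a)$ minimize (2.1) over $\lambda\in R$ and $a$ in an interval $\mathcal A_n$, and set $\hat\theta=\hat\theta_{\hat\lambda,\hat a}$. As with the least squares weight of Fan and Ullah, $\lambda$ is not confined to $[0,1]$. The ordinary cross-validated bandwidth $\hat a_K$ minimizes $CV(0,a)$ over $\mathcal A_n$. Minimizers exist with probability tending to one, and any measurable choice may be used.

Let $h$ be the density of $X$. We write $\langle p,q\rangle=\int pqwh$, $\|p\|^2=\langle p,p\rangle$, and

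$$ISE(\lambda,a)=\|\hat\theta_{\lambda,a}-\theta\|^2,\qquad ISE^*=\inf_{\lambda\in R,\ a\in\mathcal A_n}ISE(\lambda,a).$$

All three kinds of specification are covered by

$$\theta(x)=f(\beta_0,x)+\delta_n\Delta(x),\qquad \|\Delta\|=1,\qquad\delta_n\ge0. \tag{2.2}$$

With $\Omega_K=\int uu'K(u)\,du$, the leading bias of $\hat g_a$ is $a^2\mu_n$, where

$$\mu_n=\operatorname{tr}\big[\Omega_K\{h^{-1}\nabla h\,\nabla\theta'+\tfrac12\nabla^2\theta\}\big].$$

It depends on $n$ only through $\delta_n$. We also use

$$a_0=n^{-1/(d+4)},\qquad \ell_n=\log\log n,\qquad R_K=\int K^2,$$

$$V=R_K\int\sigma^2w,\qquad \kappa=\frac{2\int\sigma^4w^2}{\int\sigma^2w},\qquad v_x=\frac{\sigma^2(x)}{h(x)\int\sigma^2w},$$

where $\sigma^2(x)=E[\varepsilon^2\mid X=x]$ and the integrals are with respect to Lebesgue measure.

## 3. CORRECT PARAMETRIC SPECIFICATION

Let $\mathcal W$ be a compact rectangle with nonempty interior, contained in the interior of a compact rectangle $\mathcal W^+$. Throughout, $x$ is a fixed point of $\mathcal W$.

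**Assumption A.**

(A1) The pairs $(X_i,\varepsilon_i)$ are i.i.d. with a law not depending on $n$, and $E[\varepsilon\mid X]=0$. On $\mathcal W^+$, $\sigma^2$ is positive and Lipschitz, and $E[\varepsilon^4\mid X=\cdot\,]$ is bounded.

(A2) On $\mathcal W^+$, $h$ is positive and $C^2$, and $f(\beta_0,\cdot)$ and $\Delta$ are $C^3$. The function $w$ is positive and Lipschitz on $\mathcal W$ and zero elsewhere.

(A3) $K$ is an even $C^2$ probability density that vanishes outside the unit ball.

(A4) $\mathcal A_n=[n^{-\tau_2},n^{-\tau_1}]$, where $0<\tau_1<1/(d+4)<\tau_2<1/d$.

(A5) $\hat\beta-\beta_0=O_p(n^{-1/2})$. The first two derivatives of $f(\beta,y)$ in $\beta\in R^q$ exist and are bounded for $\beta$ near $\beta_0$ and $y\in\mathcal W$.

(A6) $\delta_n$ has a finite limit. The function $\mu=\lim\mu_n$ satisfies $\|\mu\|>0$, and $\rho=\langle\Delta,\mu\rangle/\|\mu\|$ satisfies $|\rho|<1$.

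Under the usual regularity conditions, (A5) holds for nonlinear least squares when $\beta_0$ is the pseudo-true value. When $\delta_n=0$ the direction $\Delta$ can be chosen freely, so the condition on $\rho$ is no restriction.

**THEOREM 3.1.** *Let Assumption A hold with $\delta_n=0$. Then:*

(a) *$-\log\hat a/\log n$ converges in distribution to the uniform law on $[1/(d+4),\tau_2]$, and $(1-\hat\lambda)^2/(\hat a^d\ell_n)\to2\kappa/V$ in probability;*

(b) *jointly with* (a), *and with a limit independent of the uniform limit there,*

$$(n/\ell_n)^{1/2}[\hat\theta(x)-\theta(x)]\to N(0,2\kappa v_x)\quad\text{in distribution;}$$

(c) *$(n/\ell_n)\,ISE(\hat\lambda,\hat a)\to2\kappa$ in probability.*

Thus $\hat\lambda\to1$, but not fast enough to give the parametric rate. The limits in (b) and (c) do not involve the kernel or the endpoints of the search. If $\sigma^2$ is constant and $w$ is the indicator of $\mathcal W$, then (c) reads

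$$ISE(\hat\lambda,\hat a)=(4+o_p(1))\,\sigma^2\,\frac{\log\log n}{n}$$

in every dimension.

The normality in (b) is produced by the bandwidth search. The leading error is $(1-\hat\lambda)[\hat g_{\hat a}(x)-\theta(x)]$. At a nonrandom bandwidth $n^{-\tau}$ with $1/(d+4)<\tau\le\tau_2$, the two factors, once standardized, are asymptotically independent normal variables, so their product is not normal. Maximization makes the modulus of the first factor asymptotically nonrandom and leaves the second factor normal. A product of the same type occurs in equation (3.1) of Fan and Ullah (1999), which is why we have quoted only the rate from their Theorem 3.3.

## 4. INCORRECT PARAMETRIC SPECIFICATION

The next result covers a fixed misspecification and, more generally, any $\delta_n$ of larger order than the error of the kernel estimate. Put

$$z_K=\Big(\frac{dV}{4\|\mu\|^2}\Big)^{1/(d+4)},\qquad z_*=z_K(1-\rho^2)^{-1/(d+4)}.$$

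The asymptotically optimal bandwidth for the kernel estimate alone is $z_Ka_0$.

**THEOREM 4.1.** *Let Assumption A hold and $\delta_n/a_0^2\to\infty$. Then:*

(a) *$\hat a/a_0\to z_*$ and $\hat\lambda\delta_n/a_0^2\to z_*^2\langle\mu,\Delta\rangle$ in probability;*

(b) *in distribution,*

$$n^{2/(d+4)}[\hat\theta(x)-\theta(x)]\to N\Big(z_*^2\{\mu(x)-\langle\mu,\Delta\rangle\Delta(x)\},\ \frac{R_K\sigma^2(x)}{z_*^dh(x)}\Big);$$

(c) *in probability,*

$$\frac{ISE(\hat\lambda,\hat a)}{\inf_{a\in\mathcal A_n}ISE(0,a)}\to(1-\rho^2)^{d/(d+4)},\qquad
\frac{\inf_\lambda ISE(\lambda,\hat a_K)}{\inf_{a\in\mathcal A_n}ISE(0,a)}\to1-\frac{d\rho^2}{d+4}.$$

Fan and Ullah observed that a vanishing weight on a wrong model changes the bias. Part (b) shows that the weight removes the component of the bias along $\Delta$, and (a) shows that the joint search then enlarges the bandwidth to exploit this.

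By strict concavity, the first limit in (c) is smaller than the second whenever $\rho\ne0$. As $\rho^2\to1$, the first tends to zero and the second to $4/(d+4)$. Such values do occur. With $d=1$, a uniform design, a linear model and fixed $\delta_n>0$, $\rho$ is the cosine between $\Delta$ and $\Delta''$. It is close to $-1$ for a nearly sinusoidal $\Delta$, and the weight $\hat\lambda$ is then negative.

## 5. APPROXIMATELY CORRECT PARAMETRIC SPECIFICATION

We now locate the point at which the behavior of Section 3 ends. In this section we suppose that

$$(n/\ell_n)^{1/2}\delta_n\to\gamma\in[0,\infty]. \tag{5.1}$$

**THEOREM 5.1.** *Let Assumption A and* (5.1) *hold.*

(a) *If $\gamma<\infty$ and $\rho^2\gamma^2<2\kappa$, then Theorem* 3.1 *remains true, with the limit $N(-\gamma\Delta(x),2\kappa v_x)$ in part* (b) *and the limit $\gamma^2+2\kappa$ in part* (c).

(b) *If $\rho\ne0$, $\rho^2\gamma^2>2\kappa$ and $\delta_n=o(a_0^2)$, then, in probability,*

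$$\frac{\hat a}{a_0}\to\infty,\qquad \frac{\hat\theta(x)-\theta(x)}{\delta_n}\to\frac{\rho\,\mu(x)}{\|\mu\|}-\Delta(x),\qquad \frac{ISE(\hat\lambda,\hat a)}{\delta_n^2}\to1-\rho^2.$$

As $\rho^2\gamma^2$ passes $2\kappa$, the bandwidth jumps from undersmoothing to oversmoothing. In (b), the bias of the kernel estimate serves as one extra regressor for the parametric model. If $\rho^2>1/2$, the error just above the threshold is smaller than the error under a correct model.

**THEOREM 5.2.** *Let Assumption A and* (5.1) *hold, and let $n\delta_n^2\to\infty$. Then, in probability,*

$$\frac{ISE(\hat\lambda,\hat a)}{ISE^*}\to
\begin{cases}
1&\text{if }\gamma=\infty\text{ or }\rho^2\gamma^2>2\kappa,\\[1ex]
\dfrac{\gamma^2+2\kappa}{(1-\rho^2)\gamma^2}&\text{if }\gamma<\infty\text{ and }\rho^2\gamma^2<2\kappa.
\end{cases}$$

*The second limit is $\infty$ when $\gamma=0$.*

For $\rho\neq0$, the limiting ratio therefore drops from $(1+\rho^2)/(1-\rho^2)$ to $1$ at the threshold.

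## 6. A RESTRICTED BANDWIDTH SEARCH

The loss in Theorems 3.1 and 5.1(a) comes from very small bandwidths. We show that these are never needed. The natural approximation to $n\,ISE(\lambda,a)$ is

$$R(\lambda,a)=n\|(1-\lambda)a^2\mu_n-\lambda\delta_n\Delta\|^2+(1-\lambda)^2Va^{-d}. \tag{6.1}$$

Let $R_*(a)=\min_\lambda R(\lambda,a)$ and $\rho_n=\langle\Delta,\mu_n\rangle/\|\mu_n\|$. Let $a_K=\{dV/(4n\|\mu_n\|^2)\}^{1/(d+4)}$ be the minimizer of $R(0,a)$. As $a\to\infty$, $R_*(a)$ tends to $R_*(\infty)=(1-\rho_n^2)n\delta_n^2$.

**LEMMA 6.1.** *Let $\delta_n>0$, $\|\mu_n\|>0$, $|\rho_n|<1$, and $\omega_d=\{d/(2d+4)\}^{1/(d+4)}$. Then*

$$R_*(a)\ge\min\{R_*(\omega_da_K),R_*(\infty)\}\qquad\text{for all }a\le\omega_da_K.$$

*The constant is sharp. For every $\omega>\omega_d$ and given $n$, $V$, $\|\mu_n\|$, there are values of $\rho_n$ and $\delta_n$ for which $R_*$ attains its infimum, and does so only below $\omega a_K$.*

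Since $\omega_d\ge6^{-1/5}>2/3$ for every $d$, this suggests the following rule. Let $(\tilde\lambda,\tilde a)$ minimize $CV(\lambda,a)$ over

$$\lambda\in R,\qquad a\in\mathcal A_n,\qquad a\ge\tfrac23\hat a_K,$$

and put $\tilde\theta=\hat\theta_{\tilde\lambda,\tilde a}$.

**THEOREM 6.2.** *Let Assumption A hold.*

(a) *If $\delta_n=O(n^{-1/2})$, then $\tilde\theta(x)-\theta(x)=O_p(n^{-1/2})$ and $ISE(\tilde\lambda,\tilde a)=O_p(n^{-1})$.*

(b) *If $n\delta_n^2\to\infty$, then $ISE(\tilde\lambda,\tilde a)/ISE^*\to1$ in probability.*

(c) *If $\delta_n/a_0^2\to\infty$, then Theorem* 4.1 *holds for $(\tilde\lambda,\tilde a,\tilde\theta)$.*

The benchmark $ISE^*$ in (b) still ranges over all of $\mathcal A_n$, and $n\delta_n^2$ may diverge arbitrarily slowly. The rule needs no pretest and no estimate of the error variance.

## 7. CONCLUDING COMMENTS

Under Assumption A, the criterion that chooses the weight can also choose the bandwidth, provided that the search does not go much below the bandwidth appropriate for the kernel estimate alone. Without a restriction, it adds about $2\kappa\log\log n/n$ to the error when the model is correct. Since $\log\log n$ grows very slowly, this limit need not be numerically accurate in samples of ordinary size.

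We have not treated the critical case $\rho^2\gamma^2=2\kappa$, or the degenerate cases $\|\mu\|=0$ and $|\rho|=1$, in which higher order bias terms matter. Our statements hold along a fixed direction $\Delta$, and we do not claim uniformity over a smoothness class. For $\tilde\theta$ under a correct model we have obtained the rate but not the limit law.

## 8. TECHNICAL LEMMAS AND PROOFS

Below, $n$ is large and $C,c$ are positive constants that may change from line to line. Order symbols are uniform in $a\in\mathcal A_n$ and $y\in\mathcal W$.

We write $a=a_0e^{-t}$, denote derivatives in $t$ by a dot, and usually suppress the argument $a$ or $t$. The largest value of $t$ is $T=(\tau_2-1/(d+4))\log n$. Put $L=\ell_n^{3/2}$ and $J=[L,T]$. Then $\log T=\ell_n+O(1)$, and both $n^{-c}$ and $e^{-cL}$ are smaller than every negative power of $T$. Define

$$\chi_n=n^{1/2}\delta_n,\qquad b=n^{1/2}a^2\|\mu_n\|,\qquad s^2=b^2+Va^{-d},$$

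$$\pi=\frac{Va^{-d}}{s^2}=\frac1{1+V^{-1}\|\mu_n\|^2e^{-(d+4)t}}. \tag{8.1}$$

We have $s^2\ge a_0^{-d}/C=na_0^4/C$, $|\dot s|\le Cs$ and $|\dot\pi|\le C\pi$.

Let

$$P_0(y)=\sum_{k:X_k\ne y}K\Big(\frac{y-X_k}a\Big),\qquad S_j(y)=\frac{1\{X_j\ne y\}}{P_0(y)}K\Big(\frac{y-X_j}a\Big),$$

$$N(y)=\sum_jS_j(y)\varepsilon_j,\qquad B(y)=\sum_jS_j(y)\theta(X_j)-\theta(y),\qquad H=N+B.$$

Then $H=\hat g_a-\theta$ away from the design points, and $H(X_i)=\hat g_a^{(i)}(X_i)-\theta(X_i)$. With $m=\theta-f(\hat\beta,\cdot)$, the error of the combined estimator is $(1-\lambda)H-\lambda m$.

Finally, let

$$r(t)=R_K^{-1}e^{-dt/2}\int K(u)K(e^{-t}u)\,du.$$

The functions $k_t(u)=R_K^{-1/2}e^{dt/2}K(e^tu)$ are nonnegative unit vectors in $L^2(R^d)$, and $r(t-t')=\int k_tk_{t'}$. They are distinct because their integrals differ. Hence $r$ is even and positive definite, $r(0)=1$, and $0\le r(t)<1$ for $t\ne0$. By (A3), $r$ is $C^2$ and $|r|+|\dot r|+|\ddot r|\le Ce^{-d|t|/2}$.

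**LEMMA 8.1.** *There are sets of designs $(X_1,\dots,X_n)$, with probability tending to one, on which the following hold.*

(a) *The ball of radius $3a$ about $y$ contains at most $Cna^d$ design points.*

(b) *$P_0(y)=na^d[h(y)+O(n^{-c})]$, and $|S_j(y)|+|\dot S_j(y)|\le C(na^d)^{-1}1\{|X_j-y|\le a\}$.*

(c) *If $S_j'$ corresponds to $a'=a_0e^{-t'}\in\mathcal A_n$, then*

$$n(aa')^{d/2}\sum_jS_j(y)S'_j(y)=R_K\,r(t-t')/h(y)+O(n^{-c}).$$

(d) *$B(y)-a^2\mu_n(y)=O(n^{-1/2-c}s)$ and $\dot B(y)=O(n^{-1/2}s)$.*

(e) *$n^{-1}\sum_iw(X_i)\phi(X_i)=\langle\phi,1\rangle+O(n^{-c})$ for each of finitely many prescribed sequences of nonrandom functions $\phi$ that are uniformly bounded on $\mathcal W$.*

*Proof.* Part (e) follows from Chebyshev's inequality. For the rest, take $a\le a'$ and put $K_1(u)=u'\nabla K(u)$. Consider the following functions $\psi$ of $X$:

- a Lipschitz cutoff equal to one within distance $3a$ of $y$ and to zero beyond $4a$;
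- $K((y-X)/a)$ and $K((y-X)/a)K((y-X)/a')$;
- $K((y-X)/a)[\theta(X)-\theta(y)]/a$, and the same function with $K_1$ in place of $K$.

Each is bounded, has variance $O(a^d)$, and is Lipschitz in $(y,a,a')$ with a constant polynomial in $n$. Since $na^d\ge n^{1-d\tau_2}$, Bernstein's inequality on a net of polynomial size gives

$$\Big|\sum_j\psi(X_j)-nE\psi(X)\Big|\le C(na^d\log n)^{1/2}$$

for all $(y,a,a')$, with probability tending to one. Omitting a point $X_j=y$ changes each sum by $O(1)$. Evaluating the expectations by a change of variables gives (a)–(c).

Write $B=P/P_0$, where $P=\sum_jK((y-X_j)/a)[\theta(X_j)-\theta(y)]$. Then $\dot P$ is the same sum with $K_1$. Both kernels are even, so Taylor's formula gives

$$\frac P{na^d}=a^2h(y)\mu_n(y)+O\Big(a^3+a\sqrt{\frac{\log n}{na^d}}\Big),\qquad \frac{\dot P}{na^d}=O\Big(a^2+a\sqrt{\frac{\log n}{na^d}}\Big).$$

Since $a\le n^{-\tau_1}$, $\dot P_0=O(na^d)$ and $n^{-1/2}s\asymp a^2+(na^d)^{-1/2}$, part (d) follows. ∎

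From now on, moments are conditional on a design in these sets. The bounds are uniform over such designs, so the resulting $O_p$ statements also hold unconditionally.

**LEMMA 8.2.** *For coefficients that depend only on the design and involve only points of $\mathcal W^+$,*

$$E\Big(\sum_jc_j\varepsilon_j\Big)^4\le C\Big(\sum c_j^2\Big)^2,\qquad E\Big(\sum_{j\ne k}c_{jk}\varepsilon_j\varepsilon_k\Big)^4\le C\Big(\sum c_{jk}^2\Big)^2,$$

*and $\operatorname{Var}(\sum_{j,k}c_{jk}\varepsilon_j\varepsilon_k)\le C\sum c_{jk}^2$. If $F$ is absolutely continuous on an interval $I$ of length at least one and $p\ge1$, then*

$$\sup_I|F|^p\le\int_I\big(|F|^p+p|F|^{p-1}|\dot F|\big), \tag{8.2}$$

$$|F(t')-F(t)|^2\le(t'-t)\int_t^{t'}\dot F^2\qquad(t<t'). \tag{8.3}$$

*Proof.* For martingale differences $d_k$, the Burkholder and Minkowski inequalities give $\|\sum d_k\|_{L^4}^2\le C\sum\|d_k\|_{L^4}^2$. Apply this first to $c_k\varepsilon_k$ and then to $\varepsilon_k\sum_{j<k}(c_{jk}+c_{kj})\varepsilon_j$. The diagonal of a quadratic form is a sum of independent terms, which gives the variance bound. For (8.2), bound $|F|^p$ by its average plus its total variation. Inequality (8.3) is Cauchy–Schwarz. ∎

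The two processes that govern the problem are

$$Z(t)=\Big(\frac{a^d}{\kappa V}\Big)^{1/2}\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j,\qquad W(t)=\Big(\frac{na^dh(x)}{R_K\sigma^2(x)}\Big)^{1/2}N(x),$$

where $A_{ij}=w(X_i)S_j(X_i)$. By Lemma 8.1, $\sum_j(A_{ij}^2+\dot A_{ij}^2)\le C/(na^d)$, and the same bound holds for $S_j(x)$. Hence $Z,\dot Z,W,\dot W$ have uniformly bounded fourth moments. Applying (8.2) with $p=4$ to $\pi^{1/2}Z$ and $\pi^{1/2}W$ gives, for $t_1$ fixed or $0\le t_1\le T$,

$$E\sup_{t\le t_1}\pi^2(Z^4+W^4)\le C\int_{-\infty}^{t_1}\pi^2\,dt. \tag{8.4}$$

By (8.1), the right side is $O(1+t_1)$ for $t_1\ge0$. It tends to zero as $t_1\to-\infty$, uniformly in $n$.

The variable $W(t)$ is a linear form with variance $1+O(n^{-c})$ and coefficients $O((na^d)^{-1/2})$. By the Berry–Esseen theorem it is asymptotically standard normal, uniformly in nonrandom $t$. Lemma 8.1(d) also gives

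$$\frac{n^{1/2}H(x)}s=(v_x\pi)^{1/2}W+(1-\pi)^{1/2}\frac{\mu_n(x)}{\|\mu_n\|}+O(n^{-c}). \tag{8.5}$$

Write $[p,q]=\sum_iw(X_i)p_iq_i$, where functions are evaluated at the design points. Let $\nu$ denote either the measure with mass $w(X_i)$ at each $X_i$ or the measure with density $nwh$. The first choice describes $CV$ and the second describes $n\,ISE$.

**LEMMA 8.3.** *For both choices of $\nu$:*

(a) $\int H^2d\nu=s^2(1+O_p(n^{-c}))$;

(b) $\int m^2d\nu=(1+o(1))\chi_n^2+O_p(1+\chi_n)$;

(c) $\int mH\,d\nu=b\{\rho_n\chi_n+O_p(1)\}+O_p(n^{-c})(1+\chi_n)s$;

(d) $[\varepsilon,m]=O_p(1+\chi_n)$ *and* $[\varepsilon,H]=s(\kappa\pi)^{1/2}Z+O_p(b+n^{-c}s)$.

*Proof.* Every ball of radius $a$ has $\nu$-measure $O(na^d)$. Put $B_1=B-a^2\mu_n$, so that $\int B_1^2d\nu=O(n^{-c}s^2)$.

Let $\phi$ be $\Delta$, $\mu_n$, or a component of $\nabla_\beta f(\beta_0,\cdot)$. Then $\int\phi N\,d\nu=\sum c_j\varepsilon_j$ with $|c_j|+|\dot c_j|\le C$. The range of $t$ has length $O(\log n)$, so (8.2) gives $\int\phi N\,d\nu=O_p((n\log n)^{1/2})$. As $s$ is at least a positive power of $n$,

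$$\int\phi H\,d\nu=na^2\langle\phi,\mu_n\rangle+O_p(n^{1/2-c}s). \tag{8.6}$$

Next, $\int N^2d\nu=\sum c_{jk}\varepsilon_j\varepsilon_k$. Here $|c_{jk}|+|\dot c_{jk}|\le C/(na^d)$, and this quantity is nonzero for $O(n^2a^d)$ pairs. Thus $\sum(c_{jk}^2+\dot c_{jk}^2)\le Ca^{-d}$. By Lemma 8.2, $\int N^2d\nu$ differs from its mean by $O_p((a^{-d}\log n)^{1/2})$. By Lemma 8.1(c) and (e), the mean is $a^{-d}(V+O(n^{-c}))$. Expanding $(N+a^2\mu_n+B_1)^2$ now proves (a).

By (A5),

$$m=\delta_n\Delta-(\hat\beta-\beta_0)'\nabla_\beta f(\beta_0,\cdot)+O_p(n^{-1})$$

uniformly on $\mathcal W$. This gives (b) and the bound on $[\varepsilon,m]$. Together with (8.6) and (a), it gives (c).

Finally, $[\varepsilon,N]=s(\kappa\pi)^{1/2}Z$ and $a^2[\varepsilon,\mu_n]=O_p(b)$. The process $F=[\varepsilon,B_1]/s$ satisfies $EF^2=O(n^{-c})$ and $E\dot F^2=O(1)$, by Lemma 8.1(d). Inequality (8.2) with $p=2$ and Cauchy–Schwarz give $E\sup F^2=O(n^{-c/2}\log n)$. This proves (d). ∎

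In particular, $[H+m,H+m]\ge(1-|\rho|-o_p(1))(s^2+\chi_n^2)$. The left side is the coefficient of $\lambda^2$ in $CV$, so the minimizers in Sections 2 and 6 exist with probability tending to one.

Also, by (8.4) and Lemma 8.3, $CV(0,a)-[\varepsilon,\varepsilon]=[H,H]-2[\varepsilon,H]=(1+o_p(1))s^2$. Since $a_K$ minimizes $s^2$, we recover the familiar fact

$$\hat a_K/a_K\to1\quad\text{in probability.} \tag{8.7}$$

We shall use Yurinskii's coupling in the form given by Pollard (2002, Chapter 10, Theorem 10).

**LEMMA 8.4.** *Let $\xi_k$ be finitely many independent centered random vectors in $R^M$. Let $\eta>0$ and $\Lambda=M\eta^{-3}\sum_kE|\xi_k|^3<\infty$. On an extended probability space there is a centered normal vector $\Xi$, with the same covariance matrix as $\sum\xi_k$, such that*

$$P\Big(\Big|\sum\xi_k-\Xi\Big|>3\eta\Big)\le C_0\Lambda(1+|\log\Lambda|/M),$$

*where $C_0$ is a universal constant.*

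The next proposition is the main step.

**PROPOSITION 8.5.** *We have $\max_J|Z|/(2\ell_n)^{1/2}\to1$ in probability. Let $\hat t$ be any statistic such that, with probability tending to one, $\hat t\in J$ and $|Z(\hat t)|\ge\max_J|Z|-T^{-3}$. Then*

$$\big(\hat t/T,\ \operatorname{sgn}(Z(\hat t))\,W(\hat t)\big)$$

*converges in distribution to a pair of independent variables, uniform on $[0,1]$ and standard normal respectively.*

*Proof.* On the exceptional event, replace $\hat t$ by the first maximizer of $|Z|$ on $J$. It then suffices to argue conditionally, along an arbitrary sequence of designs satisfying Lemma 8.1. Note that $a\le a_0$ on $J$.

*Step 1: Covariances.* For $t,t'\in J$ with $a\le a'$,

$$\operatorname{Cov}(Z(t),Z(t'))=\frac{(aa')^{d/2}}{\kappa V}\sum_{i\ne j}A_{ij}(A'_{ij}+A'_{ji})\sigma^2(X_i)\sigma^2(X_j).$$

Suppose that $A_{ij}\ne0$ and that $X_i$ is farther than $a_0$ from the boundary of $\mathcal W$. Evenness of $K$ and Lemma 8.1(b) give $A'_{ji}=A'_{ij}+O(n^{-c}/(na'^d))$. Also $\sigma^2(X_j)=\sigma^2(X_i)+O(a_0)$. There are $O(na_0)$ other nonzero rows, and every row has $\sum_jA_{ij}\le C$. Hence the double sum equals

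$$2\sum_iw^2(X_i)\sigma^4(X_i)\sum_jS_j(X_i)S'_j(X_i)+O(n^{-c}a'^{-d}).$$

Since $\kappa V=2R_K\int\sigma^4w^2$, Lemma 8.1(c) and (e) yield

$$\operatorname{Cov}(Z(t),Z(t'))=r(t-t')+O(n^{-c}). \tag{8.8}$$

*Step 2: Independent blocks.* Partition $R^d$ into cubes of side $a_0^{1/2}$, one of which is centered at $x$. Let $\bar Z$ be obtained from $Z$ by keeping only the terms for which $X_i$ and $X_j$ lie in the same cube, other than the central one. On $J$, the process $W$ involves only observations in the central cube. Hence it is independent of $\bar Z$.

In every deleted nonzero term, $X_i\in\mathcal W$ lies in the central cube or within $a_0$ of a face of a cube. Cover this region by balls of radius $a_0$. Lemma 8.1(a) then shows that there are $O(na_0^{1/2})$ such indices $i$. Therefore $E(Z-\bar Z)^2\le Ca_0^{1/2}$, and (8.8) holds for $\bar Z$ as well.

Moreover, $\bar Z=\sum_k\xi_k$ is a sum of $O(a_0^{-d/2})$ independent centered processes, one for each cube. Each involves $O(na_0^{d/2})$ nonzero rows, so Lemma 8.2 gives $E\xi_k(t)^4\le Ca_0^d$.

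*Step 3: Coupling with a process on a circle.* Put $r_T(t)=\sum_{k\in\mathbb Z}r(t+kT)$. Its Fourier coefficients are values of the Fourier transform of $r$ divided by $T$, so they are nonnegative. Thus $r_T$ is the covariance of a centered stationary Gaussian process $\Gamma$ on the circle of length $T$.

The first two derivatives of $r_T$ are bounded uniformly in $T$. The random Fourier series of $\Gamma$ therefore has absolutely continuous paths with $E\int_0^T\dot\Gamma^2\le CT$. Also

$$r_T(t)=r(t)+O(e^{-dL/2})\qquad\text{for }|t|\le T-L. \tag{8.9}$$

Take a grid of $M=\lceil T^9\rceil$ equally spaced points in $J$, and regard the $\xi_k$ as vectors indexed by the grid. By Step 2, $\sum_kE|\xi_k|^3\le CM^{3/2}a_0^{d/4}$. Lemma 8.4 with $\eta=T^{-4}$ couples $\bar Z$ on the grid to a normal vector, with error $o_p(T^{-3})$.

Let $\Sigma_1$ be the covariance matrix of this vector and $\Sigma_2$ that of $\Gamma$ on the grid. By (8.8) and (8.9), their entries differ by $O(n^{-c}+e^{-dL/2})$. In operator norm, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|^2\le\|\Sigma_1-\Sigma_2\|$. Applying both square roots to one standard normal vector therefore couples the two normal vectors with mean squared distance $O(M^2(n^{-c}+e^{-dL/2}))$. Extend the second vector to the whole process $\Gamma$ by its conditional law. This construction uses only $\bar Z$ and auxiliary randomness, so $\Gamma$ is independent of $W$ on $J$.

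By Step 2, $Z-\bar Z=o_p(T^{-3})$ uniformly on the grid. By (8.3), the oscillations of $Z$ and $\Gamma$ between neighboring grid points are uniformly $O_p(T^{-7/2})$. Consequently

$$\sup_J|Z-\Gamma|=o_p(T^{-3}). \tag{8.10}$$

*Step 4: Height and location of the maximum.* By (8.2), the expected maximum of $|\Gamma|$ on a unit arc is bounded. The Borell–TIS inequality (Adler and Taylor, 2007, Chapter 2) and a union bound give

$$P(\max|\Gamma|>C+u)\le2(T+1)e^{-u^2/(2r_T(0))},$$

and $r_T(0)\to1$. In the other direction, the values of $\Gamma$ at $\lfloor T/L\rfloor$ equally spaced points have correlations $O(e^{-dL/2})$. Slepian's comparison with equicorrelated normal variables shows that their maximum is at least $(1-o_p(1))(2\log(T/L))^{1/2}$. Thus $\max|\Gamma|/(2\ell_n)^{1/2}\to1$ in probability.

Let $t^*$ be the first maximizer of $|\Gamma|$ met when going round the circle from an independent uniform starting point. Let $\iota^*=\operatorname{sgn}\Gamma(t^*)$. By rotation invariance, $t^*$ is exactly uniform. In particular $P(t^*\in J)\to1$, and (8.10) gives the first assertion of the proposition.

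*Step 5: The maximum is isolated.* Fix $\zeta>0$. We claim that, with probability tending to one, every sign $\iota$ and point $t$ with

$$\iota\Gamma(t)\ge\max|\Gamma|-2T^{-3} \tag{8.11}$$

have $\iota=\iota^*$ and circular distance at most $\zeta$ between $t$ and $t^*$. Constants in this step may depend on $\zeta$.

Cut the circle into $O(T)$ closed arcs of length at most $\zeta'$, where $\zeta'\le\zeta/4$ is a constant chosen below. Consider arcs $I,I'$ and signs $\iota,\iota'$ such that either $\iota\ne\iota'$ or the arcs are at least $\zeta/2$ apart. Pick $u\in I$ and $u'\in I'$, and put $D=\iota\Gamma(u)-\iota'\Gamma(u')$. By (8.9) and the properties of $r$,

$$\operatorname{Var}D=2\{r_T(0)-\iota\iota'r_T(u-u')\}\ge c.$$

The regression coefficient of $\iota\Gamma(t)$ on $D$ is $1/2$ at $t=u$, and that of $\iota'\Gamma(t)$ is $-1/2$ at $t=u'$. Both are Lipschitz in $t$, with a constant not depending on $T$. Choose $\zeta'$ so small that the first is at least $1/4$ on $I$ and the second is at most $-1/4$ on $I'$.

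Condition on the residual process from this regression, which is independent of $D$. Then $\max_I\iota\Gamma-\max_{I'}\iota'\Gamma$ is an increasing function of $D$ with slope at least $1/2$. Since $D$ has a bounded density, this difference has modulus at most $2T^{-3}$ with probability $O(T^{-3})$. If the claim fails, this event occurs for one of the $O(T^2)$ choices of arcs and signs. The claim follows.

*Step 6: Conclusion.* By (8.10) and $P(t^*\in J)\to1$, the pair $(\operatorname{sgn}Z(\hat t),\hat t)$ satisfies (8.11) with probability tending to one. Hence $\operatorname{sgn}Z(\hat t)=\iota^*$ with probability tending to one, and $\hat t-t^*\to0$ in probability. Here circular distance can be replaced by ordinary distance because $L\to\infty$.

Since $W$ is independent of $t^*$, (8.3) gives, for $t^*\in J$,

$$E\Big[\sup_{t\in J,\,|t-t^*|\le\zeta}|W(t)-W(t^*)|^2\ \Big|\ t^*\Big]\le C\zeta^2,$$

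with $C$ not depending on $\zeta$. Thus $W(\hat t)-W(t^*)\to0$ in probability. Given $(t^*,\iota^*)$ with $t^*\in J$, the variable $\iota^*W(t^*)$ is uniformly asymptotically standard normal. Since $t^*/T$ is uniform, the proposition follows. ∎

**Proof of Theorems 3.1 and 5.1.** Theorem 3.1 is the case $\delta_n=0$ of Theorem 5.1(a). We first derive expansions that are valid whenever $\delta_n=o(a_0^2)$.

Since $CV(\lambda,a)$ is the weighted squared norm of $\varepsilon+m-(1-\lambda)(H+m)$,

$$\min_\lambda CV(\lambda,a)=[\varepsilon+m,\varepsilon+m]-G^2,\qquad G=\frac{[\varepsilon+m,H+m]}{[H+m,H+m]^{1/2}}.$$

Thus $\hat t=\log(a_0/\hat a)$ maximizes $|G|$. Put $\eta_n=n^{-c}+\delta_n/a_0^2$, so that $(1+\chi_n)/s=O(\eta_n)$. Lemma 8.3 gives $[H+m,H+m]^{1/2}=s(1+O_p(\eta_n))$ and

$$G=(1+O_p(\eta_n))\Big[(\kappa\pi)^{1/2}Z+(1-\pi)^{1/2}\{\rho_n\chi_n+O_p(1)\}+O_p(\eta_n(1+\chi_n))\Big]. \tag{8.12}$$

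The least squares weight $\lambda_a$ at bandwidth $a$ satisfies $1-\lambda_a=(1+o_p(1))G/s$. This is $o_p(1)$ by (8.4) and (8.12). Using Lemma 8.3 again,

$$n^{1/2}[\hat\theta_{\lambda_a,a}(x)-\theta(x)]=(1+o_p(1))\,G\,\frac{n^{1/2}H(x)}s-\chi_n\Delta(x)+O_p(1)+o_p(\chi_n), \tag{8.13}$$

$$n\,ISE(\lambda_a,a)=G^2-2G(1-\pi)^{1/2}\rho\chi_n+\chi_n^2+o_p(G^2+\chi_n^2)+O_p(1+|G|+\chi_n). \tag{8.14}$$

By (8.4), $\sup_{t\le L}\pi^{1/2}|Z|=O_p(L^{1/4})=o_p(\ell_n^{1/2})$. Therefore

$$G=(1-\pi)^{1/2}\rho\chi_n+o_p(\ell_n^{1/2}+\chi_n)\qquad\text{uniformly in }t\le L. \tag{8.15}$$

On $J$ we have $1-\pi\le Ce^{-(d+4)L}$.

(a) Here $\chi_n=O(\ell_n^{1/2})$, so $\eta_n=O(n^{-c})$. By (8.12),

$$\sup_J|G-\kappa^{1/2}Z|=o_p(T^{-3}).$$

By Proposition 8.5, $\max_J|G|/\ell_n^{1/2}\to(2\kappa)^{1/2}$ in probability. By (8.15), $\max_{t\le L}|G|/\ell_n^{1/2}\le|\rho|\gamma+o_p(1)$, and $|\rho|\gamma<(2\kappa)^{1/2}$. Hence $\hat t$ satisfies the hypothesis of Proposition 8.5. Moreover $\pi(\hat t)\to1$ in probability, and

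$$G(\hat t)=\operatorname{sgn}(Z(\hat t))\,(2\kappa\ell_n)^{1/2}(1+o_p(1)).$$

The proposition gives the law of $-\log\hat a/\log n=1/(d+4)+\hat t/\log n$. The statement about $\hat\lambda$ follows from $1-\hat\lambda=(1+o_p(1))G/s$. By (8.5) and (8.13),

$$(n/\ell_n)^{1/2}[\hat\theta(x)-\theta(x)]=(2\kappa v_x)^{1/2}\operatorname{sgn}(Z(\hat t))W(\hat t)-\gamma\Delta(x)+o_p(1).$$

This gives the normal limit and the independence. Equation (8.14) gives $(n/\ell_n)ISE(\hat\lambda,\hat a)\to2\kappa+\gamma^2$.

(b) Now $\ell_n^{1/2}=O(\chi_n)$. By (8.12) and Proposition 8.5,

$$\max_J|G|/\chi_n\le(2\kappa)^{1/2}/\gamma+o_p(1),$$

and $(2\kappa)^{1/2}/\gamma<|\rho|$. By (8.15), $G/\chi_n=(1-\pi)^{1/2}\rho+o_p(1)$ for $t\le L$, and $\pi\to0$ at $a=n^{-\tau_1}$. Hence, in probability, $\pi(\hat t)\to0$ and $G(\hat t)/\chi_n\to\rho$.

By (8.1), $\hat t\to-\infty$, that is, $\hat a/a_0\to\infty$. Letting $t_1\to-\infty$ in (8.4) shows that $\pi(\hat t)^{1/2}W(\hat t)\to0$ in probability. The two remaining limits follow from (8.5), (8.13) and (8.14). ∎

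**Proof of Theorems 4.1 and 5.2.** In both theorems $\chi_n\to\infty$. Since $b\le s$,

$$\begin{aligned}R(\lambda,a)&=\lambda^2\chi_n^2-2\lambda(1-\lambda)\rho_n\chi_nb+(1-\lambda)^2s^2\\&\ge(1-|\rho_n|)\{\lambda^2\chi_n^2+(1-\lambda)^2s^2\}\ \ge\ \min(\chi_n^2,a_0^{-d})/C.\end{aligned} \tag{8.16}$$

By Lemma 8.3(a)–(c) and the first inequality, $\int\{(1-\lambda)H-\lambda m\}^2d\nu=(1+o_p(1))R$ for both choices of $\nu$, uniformly in $\lambda\in R$ and $a\in\mathcal A_n$. Lemma 8.3(d) bounds the cross term with $\varepsilon$ in $CV$. So, with the same uniformity,

$$n\,ISE(\lambda,a)=(1+o_p(1))R, \tag{8.17}$$

$$CV(\lambda,a)-[\varepsilon,\varepsilon]=(1+o_p(1))R+O_p(1)(1+\pi^{1/2}|Z|)R^{1/2}. \tag{8.18}$$

By (8.4) and Proposition 8.5, $\sup_t\pi^{1/2}|Z|=O_p(\ell_n^{1/2})$. If $\chi_n^2/\ell_n\to\infty$, then (8.16) shows that the last term in (8.18) is $o_p(R)$. In that case

$$R(\hat\lambda,\hat a)=(1+o_p(1))\min_{\mathcal A_n}R_*. \tag{8.19}$$

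With (8.17), this proves Theorem 5.2 for $\gamma=\infty$.

Minimizing the quadratic in $\lambda$ gives

$$R_*(a)=\chi_n^2\Big[1-\frac{(\chi_n+\rho_nb)^2}{\chi_n^2+2\rho_n\chi_nb+s^2}\Big]. \tag{8.20}$$

If $\gamma<\infty$, then $\chi_n/s\to0$ uniformly, so $R_*(a)=\chi_n^2[1-\rho^2(1-\pi)+o(1)]$. Hence $ISE^*/\delta_n^2\to1-\rho^2$ in probability. The rest of Theorem 5.2 now follows from Theorem 5.1.

For Theorem 4.1, put $a=za_0$. Then

$$a_0^dR=\Big\{\frac{\lambda\delta_n}{a_0^2}-(1-\lambda)z^2\langle\mu_n,\Delta\rangle\Big\}^2+(1-\lambda)^2\big\{(1-\rho_n^2)\|\mu_n\|^2z^4+Vz^{-d}\big\}.$$

By (8.16), $\lambda=O(a_0^2/\delta_n)\to0$ along any sequence on which $a_0^dR$ is bounded. For bounded $z$, the first square can be made zero with $\lambda\to0$. The second expression in braces is, uniformly in $z$, $1+o(1)$ times

$$\Phi_\rho(z)=(1-\rho^2)\|\mu\|^2z^4+Vz^{-d}.$$

This function diverges at $0$ and $\infty$ and has the unique minimizer $z_*$. Hence $a_0^d\min_{\mathcal A_n}R_*\to\Phi_\rho(z_*)$. Relation (8.19) applies, and it forces $\hat a/a_0\to z_*$ and the first square to tend to zero. This proves (a).

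By (8.3), $W(\hat t)-W(-\log z_*)\to0$ in probability. Lemma 8.1(d) and part (a) then give

$$a_0^{-2}[\hat\theta(x)-\theta(x)]=z_*^2\mu(x)-z_*^2\langle\mu,\Delta\rangle\Delta(x)+\Big(\frac{R_K\sigma^2(x)}{z_*^dh(x)}\Big)^{1/2}W(-\log z_*)+o_p(1),$$

which proves (b). By (8.7) and (8.17), the two ratios in (c) tend to $\Phi_\rho(z_*)/\Phi_0(z_K)$ and $\Phi_\rho(z_K)/\Phi_0(z_K)$. These equal $(1-\rho^2)^{d/(d+4)}$ and $1-d\rho^2/(d+4)$. ∎

**Proof of Lemma 6.1.** Put

$$U=\Big(b^2+\frac{Va^{-d}}{1-\rho_n^2}\Big)^{1/2},\qquad p=\frac bU,\qquad Q=\frac{|\chi_n+\rho_nb|}U.$$

By (8.20), $R_*=\chi_n^2/\{1+Q^2/(1-\rho_n^2)\}$. This is a decreasing function of $Q$, and it equals $R_*(\infty)$ when $Q=|\rho_n|$. Also

$$\frac{p^2}{1-p^2}=(1-\rho_n^2)\,\frac d4\Big(\frac a{a_K}\Big)^{d+4}.$$

Thus $p$ increases with $a$, and it equals $d/(d+4)$ at

$$a_1=\omega_d(1-\rho_n^2)^{-1/(d+4)}a_K\ge\omega_da_K.$$

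Wherever $Q>|\rho_n|$, we have $|\rho_nb/(\chi_n+\rho_nb)|\le p$, and therefore

$$\frac{\partial\log Q^2}{\partial\log a}=\frac{4\rho_nb}{\chi_n+\rho_nb}-4p^2+d(1-p^2)\ge(1+p)\{d-(d+4)p\}.$$

The right side is nonnegative for $a\le a_1$. So if $Q(a)>|\rho_n|$ at some $a\le\omega_da_K$, then $Q$ is nondecreasing on $[a,\omega_da_K]$. This proves the inequality.

For sharpness, take $\rho_n<0$. Then $Q>|\rho_n|$ if and only if $\chi_n>|\rho_n|(b+U)$. The derivative of $b+U$ in $\log a$ is $-\frac12U(1+p)\{d-(d+4)p\}$, so $b+U$ decreases up to $a_1$ and increases afterwards. Take $\chi_n$ slightly larger than $|\rho_n|\min_a(b+U)$. Then the set where $R_*<R_*(\infty)$ is a nonempty and arbitrarily short interval about $a_1$, and it contains all minimizers of $R_*$. Finally, $a_1\to\omega_da_K$ as $\rho_n\uparrow0$. ∎

**Proof of Theorem 6.2.** By (8.7), with probability tending to one,

$$a_K/2\le\tfrac23\hat a_K\le\omega_da_K.$$

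The restricted range then contains $\mathcal A_n'=[\omega_da_K,n^{-\tau_1}]$, and it is contained in $\{t\le t_1\}$ for a fixed $t_1$. By (8.4), $\pi^{1/2}Z$ and $\pi^{1/2}W$ are uniformly $O_p(1)$ on this range.

(a) If $\chi_n=O(1)$, then (8.12) and (8.5) show that $G$ and $n^{1/2}H(x)/s$ are uniformly $O_p(1)$ on the restricted range. Both assertions follow from (8.13) and (8.14).

(b) If $\chi_n\to\infty$, then $\inf R\to\infty$ by (8.16). On the restricted range, the last term in (8.18) is therefore $o_p(R)$, and

$$R(\tilde\lambda,\tilde a)\le(1+o_p(1))\min_{\mathcal A_n'}R_*.$$

By Lemma 6.1,

$$\min_{\mathcal A_n}R_*\ge\min\Big\{\min_{\mathcal A_n'}R_*,\ R_*(\infty)\Big\}.$$

It remains to show that $\min_{\mathcal A_n'}R_*\le(1+o(1))R_*(\infty)$. By passing to subsequences, we may assume that $\delta_n/a_0^2$ is bounded or tends to infinity. In the first case, $\chi_n/b\to0$ and $\pi\to0$ at $a=n^{-\tau_1}$, so (8.20) gives $R_*(n^{-\tau_1})/R_*(\infty)\to1$. In the second case, $R_*(a_K)\le R(0,a_K)=O(a_0^{-d})=o(R_*(\infty))$.

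Thus (8.19) holds for $(\tilde\lambda,\tilde a)$, and (8.17) gives the result.

(c) The proof of Theorem 4.1 used the definition of $(\hat\lambda,\hat a)$ only through (8.19), which we have just established for $(\tilde\lambda,\tilde a)$. ∎
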